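# Three-State Dissipative Systems Can Require Arbitrarily Large Koopman Models for Mean-Square Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a dissipative linear Koopman model can be improved by raising its lifted dimension $N$. We consider one input and one output, and measure the long-run root-mean-square output error in the worst case over inputs bounded by one. For every $K$, we construct a passive Lipschitz system with three states whose optimal error is within $2/K$ of $1/(2N+2)$ for all $N$. Lifting to dimension $K$ then improves on every three-dimensional linear model by a factor proportional to $K$. In a second example, no model up to a prescribed dimension is appreciably better than a static gain, although a larger strictly passive model is almost exact. The accurate models are banks of filters with widely separated time constants, and for such banks we prove a converse of matching order in $K$. The systems are purpose-built, with an internal clock and very large Lipschitz constants.

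## I. Introduction

Linear Koopman models describe a nonlinear system with $n$ states by a linear system with $N\gg n$ states [2]. When the system is known to be dissipative, this property can be imposed on the model [3]. Xu, Sivaranjani and Gupta [1] do so by perturbing a trained neural Koopman model, and use its errors and margins to address the dissipativity of the true system outside a ball. Their example has $n=2$ and $N=50$. Any guarantee of this kind is limited by the accuracy that a lifted linear model can reach.

Error bounds that decay with $N$ are available under approximability assumptions [4]. For the response to inputs, however, there are two reasons to doubt that lifting can help much. The first comes from exact models. Heeg and Worthmann [5] show that, under a mild controllability condition, an exact linear lift containing the state forces a continuous-time system to be affine. Shang et al. [6] show in discrete time that such a lift confines all nonlinearity to an autonomous subsystem. The second reason is topological: by the Borsuk–Ulam theorem, $n$ continuous coordinates cannot encode $n+1$ independent quantities, even approximately [7]. One might therefore expect a linear model of dimension $n$ to be nearly as good as any other, up to a factor depending on $n$.

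In this paper, we show that this expectation fails for mean-square errors, even when the input is adversarial. We construct dissipative three-state systems and determine their optimal errors at all lifted dimensions, up to a small additive term. The benefit of lifting can grow linearly with $N$, and it can be postponed beyond any prescribed dimension. We also prove that linear growth is the correct order for the filter banks that we use.

Best linear approximations of nonlinear systems have been studied in [8], [9]. We know of no earlier example with an unbounded gap between low-order and high-order approximations, at fixed state dimension and for worst-case inputs. Several ingredients are classical. Filters with widely spaced poles are a standard extremal example in model reduction [10]. Storing data in the digits of a real number appears in [11], and the transitional values that afflict continuous rounding are discussed in [12]. Our energy meter resembles a passivity observer [13]. The new mechanism is that a stored filter which is caught in a transitional region runs *backward in time*, and that the resulting errors do not accumulate over the filters.

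Section II sets up the problem, Section III gives the construction and the converse, and Section IV works out two examples. The proofs are in the Appendix.

**Notation:** For real sequences, $\langle v,v'\rangle_L=\frac1L\sum_{k=0}^{L-1}v(k)v'(k)$, $\|v\|_L^2=\langle v,v\rangle_L$, and $\|v\|_{\rm rms}=\limsup_{L\to\infty}\|v\|_L$. For a transfer function $H$, $\|H\|_\infty$ is its maximum modulus on the unit circle. We write $a\mid b$ when $a$ divides $b$.

## II. Preliminaries

Consider the single-input, single-output system
$$\Sigma_{nl}:\quad x(k+1)=f(x(k),u(k)),\qquad y(k)=g(x(k),u(k)),$$
with $x(0)=0$ and $u(k)\in\mathcal U=[-1,1]$.

**Assumption 1.** The state domain $\mathcal X\subset\mathbb R^n$ is bounded, and $f:\mathcal X\times\mathcal U\to\mathcal X$ and $g:\mathcal X\times\mathcal U\to\mathbb R$ are Lipschitz.

**Definition 1 (Dissipativity).** Let $w(y,u)=Qy^2+2Syu+Ru^2$ with $Q\le0$. The system is *$(Q,S,R)$-dissipative* if some $V\ge0$ satisfies
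$$V(f(x,u))-V(x)\le w(g(x,u),u)\qquad\text{on }\mathcal X\times\mathcal U .$$
It is *passive* if this holds with $w=yu$.

**Assumption 2.** $\Sigma_{nl}$ is $(Q,S,R)$-dissipative.

As in [1], a lifted model with encoder $\phi:\mathcal X\to\mathbb R^N$ is
$$\Sigma_l:\quad z(k+1)=Az(k)+Bu(k),\qquad \tilde y(k)=Cz(k)+Du(k),\qquad z(0)=\phi(x(0)).$$
Its transfer function is $H(\zeta)=D+C(\zeta I-A)^{-1}B$, and $N=0$ means a static gain. The model is *strictly dissipative* if a storage $z'Pz$, $P>0$, satisfies the dissipation inequality with $w-\rho\|z\|^2-\nu u^2$ in place of $w$, for some $\rho,\nu>0$. This is the matrix inequality imposed in [1], and it forces $A$ to be Schur stable. Conversely, by the Kalman–Yakubovich–Popov lemma [14], a Schur stable model is strictly dissipative if
$$Q|H|^2+2S\operatorname{Re}H+R>0\quad\text{on the unit circle.}\tag{1}$$

For stable models, define
$$e(H)=\sup_{u(\cdot)\in\mathcal U}\|y-\tilde y\|_{\rm rms},\qquad E_N=\inf\{e(H): \Sigma_l\text{ is stable, of dimension at most }N\}.$$
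We use the simulation error because, unlike the pointwise validation errors in [1], it accounts for the state dynamics. The effect of $z(0)$ decays, so $e$ depends only on $H$. A lower bound on $E_N$ therefore holds for every encoder, decoder, data set and training procedure.

## III. The Benefit of Lifting

### A. Optimal Errors at All Lifted Dimensions

A *profile* is a real sequence $F=(F_0,\dots,F_K)$. Its steps are $c_j=F_j-F_{j-1}$, and $\Delta=\max_j|c_j|$. Let
$$\Omega_N(F)=\min\Big\{\max_j|F_j-F'_j| : F'\text{ has at most }N\text{ nonzero steps}\Big\}.$$
For a large integer $r$, associate with $F$ the filter bank
$$W_F=F_0+\sum_{j=1}^Kc_jG_j,\qquad G_j(\zeta)=\frac1{1+T_j(\zeta-1)},\qquad T_j=r^{2j+1}.$$
Its dimension is the number of nonzero steps. As the frequency decreases, its response passes through plateaus of heights $F_0,\dots,F_K$. Finally, put $q(a)=Qa^2+2Sa+R$.

**Theorem 1.** *Let $Q\le0$, and let $F$ be a profile such that $q>0$ on $[\min F-\Delta,\ \max F+\Delta]$. For every $\delta>0$ and all sufficiently large $r$, there is a system with $n=3$ that satisfies Assumptions 1 and 2 and has the following properties.*

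1. *The model $W_F$ is strictly dissipative, and $e(W_F)\le\Delta+\delta$.*
2. *For every $N\ge0$,*
$$\Omega_N(F)-\Delta-\delta\ \le\ E_N\ \le\ \Omega_N(F)+\Delta+\delta ,$$
*and the upper bound is met by a strictly dissipative model.*

The error term is the *largest* step of the profile, with no factor depending on the number of steps.

### B. Construction of the Nonlinear System

Set $\alpha=r^{-3}$, $\tau_j=r^{2j-2}$ and $T=\tau_{K+2}$. Then $T_j=\tau_j/\alpha$ and $\tau_{j+2}=rT_j$. Let $\Lambda_j$ be the periodic triangle wave with slopes $\pm1$ and amplitude $j+1$ that equals the identity on $[-j-1,j+1]$.

There are $K$ *levels*. Level $j$ is stored in the register $x_{\pi(j)}$, where $\pi(j)=1$ for odd $j$ and $\pi(j)=2$ for even $j$. Its value is the observable
$$s_j=\Lambda_j(\xi_j),\qquad \xi_j=x_{\pi(j)}/T^{\,j},\qquad j=1,\dots,K .$$
We also put $s_0=u$, so that $|s_j|\le j+1$ for all $j\ge0$.

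The system runs in periods of length $T$. At times $t=0,\dots,T-2$ of a period, the registers and an energy meter $p$ evolve by
$$x_i(t+1)=x_i(t)+\alpha\!\!\sum_{j:\ \pi(j)=i,\ \tau_j\mid t+1}\!\!T^{\,j}\big(s_{j-1}(t)-s_j(t)\big),\qquad p(t+1)=p(t)+\frac{u(t)^2}{T}.\tag{2}$$
The third state is $x_3=2t+p$. It determines both $t$ and $p$, because $0\le p<1$. After time $T-1$, the whole state returns to $0$.

Write $[\min F,\max F]=[\gamma-h,\gamma+h]$. The output is
$$y=\gamma u+\chi(p)\,v,\qquad v=(F_0-\gamma)u+\sum_{j=1}^Kc_js_j .\tag{3}$$
Here $\chi(p)=\min\{1,\max\{0,p/\beta-1\}\}$, with a small threshold $\beta>0$ fixed in the Appendix.

Let $\mathcal X$ be the set reachable from $0$. It is bounded and consists of $T$ pieces at mutual distance at least one. The maps $f$ and $g$ are Lipschitz on each piece, so Assumption 1 holds. The main estimate is the following.

**Proposition 1.** *Fix $F$. Over one period, with the filters $G_j$ started from zero,*
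$$\Big\|\sum_{j=1}^Kc_j(s_j-G_ju)\Big\|_T\le\Delta\|u\|_T+o(1)\qquad(r\to\infty),$$
*uniformly in $u\in\mathcal U^T$.*

The reason is as follows. On a rising segment of $\Lambda_j$, level $j$ behaves like $G_j$. On a falling segment its dynamics are unstable. It can remain there only if it follows the bounded solution, which is the time-reversed filter $G_j^*$ applied to the future input. An adversary can keep a level in this mode, but $G_j$ and $G_j^*$ differ appreciably only near the frequency $1/T_j$. The errors of different levels thus occupy different frequency bands and share the input power.

Two registers are used because level $j$ must sample level $j-1$ often, while each of its updates scrambles the faster levels in its own register. Those levels are much faster still, and recover between updates.

**Remark 1.** The observables $s_j$ are piecewise linear, so $(s_1,\dots,s_K)$ is a ReLU encoder on $\mathcal X$. There is no conflict with the Borsuk–Ulam theorem, since this encoder can be far from the state of the filter bank. We do not claim a small peak error, or a small relative error for small inputs.

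### C. A Converse for Filter Banks

We now show that an error of the order of one step cannot be removed by a better construction.

**Theorem 2.** *Let $n\ge1$ and $\Delta_0>0$, and let $F$ have at least $10n$ steps with $|c_j|\ge\Delta_0$. For all $r\ge r_0(F,n,\Delta_0)$, every system with $n$ states that satisfies Assumption 1 has*
$$e(W_F)\ge\frac{\Delta_0}{300\sqrt n}.$$

The threshold $r_0$ does not depend on the system or its Lipschitz constants. A failure at one instant is invisible in mean square, so the proof must produce a single input that causes failures at a positive fraction of all times. We obtain it from a fixed point and a count of unsaturated variables, in the spirit of [15].

For any profile, apply Theorem 2 with $\Delta_0$ equal to its $10n$-th largest step size. Since $\|G_j\|_\infty=1$, deleting all but the $10n$ largest terms $c_jG_j$ changes $W_F$ by at most $K\Delta_0$. Hence, for large $r$, every system with $n$ states satisfying Assumption 1 obeys
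$$E_{10n}\le(1+300\sqrt n\,K)\,e(W_F).\tag{4}$$
If there are fewer than $10n$ nonzero steps, (4) is immediate.

## IV. Case Study

We apply Theorem 1 to two profiles, with the passivity supply rate, for which $q(a)=a$.

**A ramp.** Let $K\ge2$ and $F_j=1+j/K$. Splitting the $K+1$ indices into $N+1$ nearly equal runs gives $\Omega_N(F)=\lfloor K/(N+1)\rfloor/(2K)$. With $\delta=1/(2K)$, we obtain a passive three-state system with
$$\Big|E_N-\frac1{2(N+1)}\Big|\le\frac2K\quad\text{for all }N,\qquad E_K\le e(W_F)\le\frac3{2K}.$$
In particular,
$$E_3\ge\frac{K-16}{12}\,E_K .$$
Also $E_{30}\ge1/62-2/K$, so the order of (4) in $K$ is attained.

The same profile is admissible for the supply rate $(-0.01,0.5,0)$ used in [1]. Take $K=50$, the dimension used there, and any small $\delta$. A strictly dissipative model of dimension 50 then has error at most $0.02+\delta$, while every stable model of dimension three has error at least $0.10-\delta$.

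**A zigzag.** We next consider what a model can certify about the true system. If $\mu(H)=\min_{|\zeta|=1}\operatorname{Re}H>0$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\langle y,u\rangle_L\ge\mu(H)\|u\|_L^2-e(H)\|u\|_L-o(1)\qquad(L\to\infty).$$
The model thus certifies a nonnegative long-run supply for inputs whose rms level stays above
$$\eta(H)=e(H)/\mu(H).$$
This is a mean-square counterpart of the exclusion radius in [1]. Since $|u|\le1$, a value near one certifies almost nothing.

Fix integers $M\ge0$ and $m\ge4$, and put $a=1/\sqrt m$. Let $F$ move back and forth between $a$ and $a+1$ in $M+1$ monotone legs, each with $m$ steps of size $1/m$, ending at $F_K=a$. A sequence with at most $M$ nonzero steps is constant on some leg. Therefore $\Omega_N(F)=1/2$ for $N\le M$.

**Corollary 1.** *For every $M\ge0$ and $m\ge4$, there is a passive three-state system satisfying Assumption 1 with the following properties.*

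1. *A static gain has error at most $\frac12+\frac2m$.*
2. *Every stable model of dimension at most $M$ has $e(H)\ge\frac12-\frac2m$. If $\mu(H)>0$, it also has $\eta(H)\ge1-\frac2{\sqrt m}$.*
3. *A strictly passive model of dimension $(M+1)m$ has $e(H)\le\frac2m$ and $\eta(H)\le\frac2{\sqrt m}$.*

Thus the lifted dimension needed for a useful certificate of this form is not bounded in terms of the state dimension. An error curve that stays nearly flat over a long range of $N$ need not have reached its floor.

## V. Conclusions

For worst-case mean-square prediction, lifting can improve a dissipative linear model of a three-state system by a factor proportional to the lifted dimension. This order is optimal for filter banks with widely separated time constants. We have not proved an upper bound like (4) for arbitrary lifted models. It also remains open whether an unbounded gap can occur with one state, or for contracting systems.

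## Appendix

Throughout, $r\to\infty$ with $F$ fixed. Implied constants do not depend on $r$ or on the input.

We first record two properties of the filters. Let $|\zeta|=1$. If $T_j|\zeta-1|\le1/r$, then $G_j(\zeta)=1+o(1)$. If $T_j|\zeta-1|\ge r$, then $G_j(\zeta)=o(1)$. Since $T_{j+1}=r^2T_j$, at most one index satisfies neither condition. Moreover, $G_j$ maps the unit circle to the circle with diameter $[-1/(2T_j-1),1]$, so $|G_j-\frac12|\le\frac12+o(1)$.

It follows that $W_F(\zeta)=F_{j-1}+c_jG_j(\zeta)+o(1)$ for some $j$. Using $\frac12|F_{j-1}+F_j|+\frac12|c_j|=\max\{|F_{j-1}|,|F_j|\}$, we obtain, for every profile and uniformly in $\zeta$,
$$\|W_F\|_\infty\le\max_j|F_j|+o(1),\qquad \sum_j\big|G_j(\zeta)-\overline{G_j(\zeta)}\big|^2\le1+o(1).\tag{5}$$

### Proof of Proposition 1

Extend $u$ by zero outside $[0,T)$. Let $G_j^*$ be the time reversal of $G_j$, with frequency response $\overline{G_j}$. The signals $z_j=G_ju$ and $z_j^*=G_j^*u$ are bounded by one. For $t<t'$, they satisfy
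$$z_j(t')-z_j(t)=\frac1{T_j}\sum_{[t,t')}(u-z_j),\qquad z_j^*(t)-z_j^*(t')=\frac1{T_j}\sum_{(t,t']}(u-z_j^*).\tag{6}$$
A *$\tau$-block* is an integer interval $[b\tau,(b+1)\tau)\subset[0,T)$ with $b$ an integer. An *epoch* of level $j$ is a $\tau_{j+2}$-block, and has length $rT_j$.

*Step 1: Slow variation.* No slower level in the register of level $j$ is updated between two times of the same epoch. The faster levels in that register have indices at most $j-2$. Hence, for $t$ and $t+1$ in one epoch, (2) gives
$$\xi_j(t+1)-\xi_j(t)=\alpha\,\mathbf 1_{\tau_j\mid t+1}\big(s_{j-1}(t)-s_j(t)\big)+O(\alpha T^{-2}).\tag{7}$$
A $\tau_{j+1}$-block lies in one epoch and contains at most $r^2$ updates of level $j$. Therefore
$$s_j\text{ varies by }O(1/r)\text{ on each }\tau_{j+1}\text{-block}.\tag{8}$$
In particular, $s_{j-1}-s_j$ varies by $O(1/r)$ on each $\tau_j$-block. For $j=1$ this is trivial, since $\tau_1=1$. Sum (7) and replace each sample by the mean over its $\tau_j$-block. For $t<t'$ in one epoch, this gives
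$$\xi_j(t')-\xi_j(t)=\frac1{T_j}\sum_{[t,t')}(s_{j-1}-s_j)+O\Big(\alpha+\frac{t'-t}{rT_j}\Big).\tag{9}$$

*Step 2: At most two runs per epoch.* Sample $\xi_j$ at the first point of each $\tau_j$-block of an epoch. By (7), consecutive samples are related by
$$\xi\mapsto\xi+\alpha\big(b-\Lambda_j(\xi)\big),\qquad |b|\le j+O(1/T)\le j+1 .$$
On a closed rising segment of $\Lambda_j$, this replaces the offset $\sigma\in[-j-1,j+1]$ from the midpoint by $(1-\alpha)\sigma+\alpha b$. Such a segment is therefore never left. The increments are $O(\alpha)$, so a falling segment can be left only for an adjacent rising one.

Each epoch thus consists of a *falling run* of blocks followed by a *rising run*, either of which may be empty. On these runs, respectively, $s_j=-\xi_j+\text{const}+O(1/T)$ and $s_j=\xi_j+\text{const}+O(1/T)$. Also, $\xi_j$ varies by $O(1)$ over the whole epoch.

*Step 3: Local means.* By (9) and Step 2, the sum of $s_{j-1}-s_j$ over any interval inside an epoch is $O(T_j)$. An interval $I\subset[0,T)$ meets at most $2+|I|/(rT_j)$ epochs. Summing over these epochs, and then over the levels up to $j$, we get
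$$\sum_I(u-s_j)=O(T_j+|I|/r).\tag{10}$$

*Step 4: Forward or backward filtering.* Put $\ell=\lceil\sqrt r\,\rceil T_j$. Let $t<t'$ lie in one run, with $t'-t\le\ell$. In (9) we may replace $s_{j-1}$ by $u$, using (10) for level $j-1$ when $j\ge2$. Thus
$$s_j(t')-s_j(t)=\pm\frac1{T_j}\sum_{[t,t')}(u-s_j)+O(r^{-1/2}),\tag{11}$$
with the plus sign on a rising run and the minus sign on a falling run.

Let $d_j=s_j-z_j$, and suppose that $[t,t+\ell]$ lies in a rising run. For $k$ in this interval, define
$$\hat d(k)=d_j(t)-\frac1{T_j}\sum_{[t,k)}d_j .$$
By (6) and (11), $d_j(k)=\hat d(k)+O(r^{-1/2})$. Hence
$$\hat d(k+1)=(1-1/T_j)\,\hat d(k)+O(r^{-1/2}/T_j),$$
and so $d_j(t+\ell)=O(e^{-\sqrt r}+r^{-1/2})$.

On a falling run, replacing $[t,t')$ by $(t,t']$ in (11) costs $O(1/T_j)$. The same argument in reversed time then gives $s_j(t)-z_j^*(t)=O(r^{-1/2})$ whenever $[t,t+\ell]$ lies in the run.

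Apart from at most $2\ell$ times per epoch, a fraction $O(r^{-1/2})$, we therefore have $|d_j|\le|z_j^*-z_j|+o(1)$. At all times $d_j=O(1)$. Parseval's identity and (5) yield
$$\sum_j\|d_j\|_T^2\le\frac1T\sum_j\|(G_j^*-G_j)u\|_{\ell_2(\mathbb Z)}^2+o(1)\le\|u\|_T^2+o(1).\tag{12}$$

*Step 5: Orthogonality.* Let $i>j$, and let $I$ be an epoch of level $j$. By (6) and (10), $\sum_Id_j=O(T_j)$, so the mean of $d_j$ on $I$ is $O(1/r)$. The interval $I$ lies in a $\tau_{i+1}$-block, so $s_i$ varies by $O(1/r)$ on it, by (8). The signal $z_i$ varies there by at most $2|I|/T_i\le2/r$. Hence the mean of $d_id_j$ on $I$ is $O(1/r)$, and $\langle d_i,d_j\rangle_T=O(1/r)$. Together with (12), this gives
$$\Big\|\sum_jc_jd_j\Big\|_T^2\le\Delta^2\|u\|_T^2+o(1).\qquad\blacksquare$$

### Proof of Theorem 1

*Step 1: Dissipativity of the system.* Over one period, $v=W_{F-\gamma}u+\sum_jc_jd_j$. This signal does not depend on $\beta$. By (5) and Proposition 1, we can choose $\beta=\beta(r)>0$ with $\beta\to0$ such that
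$$\|v\|_T\le(h+\Delta)\|u\|_T+\beta\qquad\text{for all }u\in\mathcal U^T.\tag{13}$$
If $\|u\|_T^2\le\beta$, then $\chi(p)=0$ throughout the period and $y=\gamma u$. Otherwise $\beta\le\sqrt\beta\,\|u\|_T$. In both cases, $\|y-\gamma u\|_T\le h'\|u\|_T$ with $h'=h+\Delta+\sqrt\beta$. Since $Q\le0$,
$$\begin{aligned}\frac1T\sum_{t=0}^{T-1}w&=Q\|y-\gamma u\|_T^2+2(Q\gamma+S)\langle y-\gamma u,u\rangle_T+q(\gamma)\|u\|_T^2\\&\ge\min\{q(\gamma-h'),q(\gamma+h')\}\,\|u\|_T^2 .\end{aligned}\tag{14}$$
The minimum is positive for large $r$.

Let $V(x)$ be the maximum, over all inputs, of $-\sum w$ from the state $x$ to the end of the current period. The zero input shows that $V\ge0$, and (14) gives $V(0)=0$. By definition,
$$V(x)\ge-w(g(x,u),u)+V(f(x,u)).$$
This includes the last step of a period, where $f(x,u)=0$. Thus Assumption 2 holds.

*Step 2: Error of $W_F$.* Over one period, (3) gives
$$y-W_Fu=\sum_jc_jd_j-(1-\chi(p))v .$$
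The factor $1-\chi(p)$ is supported on an initial interval $[0,t]$ with $p(t)\le2\beta$. The input truncated to this interval has squared norm at most $2\beta+1/T$. By causality, (13) applied to the truncated input gives $\|(1-\chi(p))v\|_T=o(1)$.

In an actual simulation, the filters are not reset between periods. Starting from $z(0)=0$, their states are bounded by one, so this adds $O(\sqrt{T_K/T})=o(1)$ to the error in each period. Proposition 1 now gives
$$e(W_F)\le\Delta+o(1).\tag{15}$$

*Step 3: Upper bound.* It suffices to treat the finitely many $N\le K$. Let $F'$ attain $\Omega_N(F)$. By clipping, we may assume that its values lie in $[\gamma-h,\gamma+h]$. The rms gain of a stable filter is at most its $\|\cdot\|_\infty$ norm. Hence (5) and (15) give
$$e(W_{F'})\le e(W_F)+\|W_{F-F'}\|_\infty\le\Delta+\Omega_N(F)+o(1).$$
Also, $\|W_{F'}-\gamma\|_\infty\le h+o(1)$ by (5). Expanding around $\gamma$ as in (14) shows that (1) holds for large $r$. So $W_{F'}$ is strictly dissipative. The case $N=K$ covers $W_F$ itself.

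*Step 4: Lower bound.* For $N\ge K$ there is nothing to prove, so fix $N<K$. Suppose that, along a sequence $r\to\infty$, there are stable models $H_r$ of dimension at most $N$ with $e(H_r)\le\Omega_N(F)-\Delta-\delta$. By (15),
$$\sup_u\|(H_r-W_F)u\|_{\rm rms}\le\Omega_N(F)-\delta+o(1).\tag{16}$$
Sinusoidal inputs show that $\|H_r\|_\infty=O(1)$.

We use the Bernstein inequality for rational functions [16]. If $H$ is a polynomial of degree at most $N$ divided by $\prod_{l=1}^N(\zeta-\lambda_l)$, with all $|\lambda_l|<1$, then
$$\Big|\frac{dH}{d\zeta}(\zeta)\Big|\le\|H\|_\infty\sum_{l=1}^N\frac{1-|\lambda_l|^2}{|\zeta-\lambda_l|^2},\qquad|\zeta|=1.\tag{17}$$
Write $H_r$ in this form and put $\epsilon_l=|1-\lambda_l|$, so that $1-|\lambda_l|^2\le2\epsilon_l$. After passing to a subsequence, $-\log\epsilon_l/\log r\to\kappa_l\in[0,\infty]$ for each $l$.

Let $[a,b]\subset(0,\infty)$ contain no $\kappa_l$, and consider the arc $\zeta=e^{\mathrm i\omega}$, $r^{-b}\le\omega\le r^{-a}$. For large $r$, there are two cases.

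- If $\kappa_l>b$, then $|\zeta-\lambda_l|\ge\omega/2$. The $l$-th term of the sum in (17) has integral at most $8\epsilon_lr^b=o(1)$ over the arc.
- If $\kappa_l<a$, then $|\zeta-\lambda_l|\ge\epsilon_l/2$. The integral is at most $8r^{-a}/\epsilon_l=o(1)$.

Thus $H_r$ varies by $o(1)$ on the arc.

For $j=0,\dots,K$, choose $\theta_j\in(2j+1,2j+3)$ different from every $\kappa_l$, and put $L_j=\lfloor r^{\theta_j}\rfloor$. Along a further subsequence, there are numbers $\hat F_j\in\mathbb C$ such that, for every fixed $k\ge1$,
$$H_r(e^{\mathrm i\pi k/L_j})\to\hat F_j,\qquad W_F(e^{\mathrm i\pi k/L_j})\to F_j .$$
Moreover, $\hat F_{j-1}=\hat F_j$ unless some $\kappa_l$ lies between $\theta_{j-1}$ and $\theta_j$. Hence $\operatorname{Re}\hat F$ has at most $N$ nonzero steps, and $|\hat F_j-F_j|\ge\Omega_N(F)$ for some $j$.

Apply the $\pm1$ square wave of half-period $L_j$. For odd $k$, its power at the frequencies $\pm\pi k/L_j$ tends to $8/(\pi k)^2$, and these limits sum to one. By Fatou's lemma, the left side of (16) has lower limit at least $\Omega_N(F)$. This is a contradiction. $\blacksquare$

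### Proof of Theorem 2

Select $10n$ levels with $|c_j|\ge\Delta_0$. Below, $j$ ranges over these levels. We work on a window of length $L=5r^{2K+2}$, starting from an arbitrary state in $\mathcal X$.

*Step 1: Test signals.* For each level $j$, divide the window into *cells*, each made of five consecutive slots of length $T_j$. Give every cell $I$ a coefficient $a_I\in[-1,1]$. On the five slots of $I$, define
$$U_j=a_I\,(-1,1,0,0,0),\qquad Y_j=\operatorname{sgn}(c_j)\,a_I\,(0,0,0,1,-1).$$
Apply the admissible input $u=\frac1{10n}\sum_jU_j$, and put $Y=\sum_jY_j$. Let $\Phi_I(a)$ be the sum of $y$ over the fourth slot of $I$ minus its sum over the fifth, multiplied by $\operatorname{sgn}(c_j)$. Then $L\langle Y,y\rangle_L=\sum_Ia_I\Phi_I(a)$.

*Step 2: Choice of the coefficients.* For a vector $\vartheta=(\vartheta_I)$, Brouwer's theorem gives a fixed point of
$$a\mapsto\operatorname{sat}\big(a-\Phi(a)+\vartheta\big),$$
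where $\operatorname{sat}$ clips each coordinate to $[-1,1]$. At a fixed point, $a_I(\Phi_I-\vartheta_I)\le0$ for every cell. Call a cell *free* if $|a_I|<1$. Free cells satisfy $\Phi_I=\vartheta_I$.

We claim that, for almost every $\vartheta$, no time lies in the third slots of more than $n$ free cells. Fix a time $t$, the set of free cells, and the signs of the other coefficients. There are finitely many such choices. Let $\mathcal P_0$ be the free cells whose third slot contains $t$, and let $\mathcal P_1$ be the free cells whose third slot begins after $t$.

The input from time $t$ onward is determined by the coefficients in $\mathcal P_1$. The fourth and fifth slots of all cells in $\mathcal P_0\cup\mathcal P_1$ come after $t$. Therefore $(\vartheta_I)_{I\in\mathcal P_0\cup\mathcal P_1}$ lies in the image of a fixed Lipschitz map of the $n+|\mathcal P_1|$ variables $x(t)$ and $(a_I)_{I\in\mathcal P_1}$. If $|\mathcal P_0|>n$, this image has Lebesgue measure zero. This proves the claim.

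Choose such a $\vartheta$ with $\sum_I|\vartheta_I|\le1$. Then $\langle Y,y\rangle_L\le1/L$. Averaged over the window, a time lies in the third slots of $10n/5=2n$ cells, and at most $n$ of them are free. Hence
$$Z:=\sum_j\frac{T_j}L\sum_{I\text{ of level }j}a_I^2\quad\text{satisfies}\quad n\le Z\le2n.\tag{18}$$

*Step 3: Response of the bank.* Start the filters from zero. The signals $U_j$, $Y_j$ and $G_jU_j$ are bounded by one. They have partial sums $O(T_j)$, by construction and (6), and total variation $O(L/T_j)$. Summation by parts shows that two such signals from different levels have inner product $o(1)$. It also gives $G_iU_j=O(T_j/T_i)$ for $i>j$. For $i<j$, we have $\|G_iU_j-U_j\|_L=o(1)$, because $U_j$ is constant on slots of length $T_j\ge r^2T_i$.

Thus $W_FU_j=F_{j-1}U_j+c_jG_jU_j+o(1)$ in $\|\cdot\|_L$. Since $Y_j$ and $U_j$ have disjoint supports,
$$\|Y\|_L^2=2Z+o(1),\qquad\langle Y,W_Fu\rangle_L=\frac1{10n}\sum_jc_j\langle Y_j,G_jU_j\rangle_L+o(1).$$
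Let $\lambda=(1-1/T_j)^{T_j}$, which tends to $1/\mathrm e$, and list the coefficients of level $j$ in time order as $a_1,a_2,\dots$. Summing geometric series gives, for large $r$,
$$c_j\langle Y_j,G_jU_j\rangle_L=|c_j|\frac{T_j}L\,\lambda(1-\lambda)^4\sum_{b'\le b}\lambda^{5(b-b')}a_ba_{b'}\ \ge\ \frac{\Delta_0}{18}\,\frac{T_j}L\sum_ba_b^2 .$$
Here we used that $\lambda(1-\lambda)^4\big(1-\frac{\lambda^5}{1-\lambda^5}\big)$ tends to $0.058\ldots>\frac1{18}$.

*Step 4: Conclusion.* The Cauchy–Schwarz inequality and (18) give
$$\|W_Fu-y\|_L\ge\frac{\Delta_0\sqrt Z}{180\sqrt2\,n}-o(1)\ge\frac{\Delta_0}{255\sqrt n}-o(1).$$
Repeat the construction on consecutive windows, each time from the current state. The filter states inherited from earlier windows contribute $O(\sqrt{T_K/L})=o(1)$. None of the $o(1)$ bounds depends on the system, and the theorem follows. $\blacksquare$

### Proof of Corollary 1

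Apply Theorem 1 to the zigzag with $\delta=1/(2m)$. This is allowed because $a>1/m$, and it gives all the stated bounds on $e$.

By (5) applied to $F-\gamma$, we have $\mu(W_F)\ge a-\delta$ for large $r$. Hence $\eta(W_F)\le3/(2\sqrt m-1)\le2/\sqrt m$.

Now let $H$ be stable, of dimension at most $M$, with $\mu(H)>0$. Since $W_F(1)=F_K=a$, the constant input $u=1$ shows that $\mu(H)\le H(1)\le a+e(H)+2/m$. Therefore
$$\eta(H)\ge\frac{e(H)}{e(H)+a+2/m}\ge\frac{1/2-2/m}{1/2+a}=1-\frac2{\sqrt m}.\qquad\blacksquare$$
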